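# Topological limits of cubic resistars and binary codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A c-resistar approximates a hypersurface $M\subset\mathbb R^d$ by simplices built in the cubes of a grid of step $\epsilon$. This paper determines, asymptotically in $d$, how large the reach $r$ of a smooth compact $M$ without boundary must be to guarantee that the approximation has the right topology. For the homotopy type, the threshold is $r/\epsilon=d/4+O(\sqrt d)$, although a ratio of order $\sqrt d$ already gives second order Hausdorff accuracy. The same threshold holds for the union of voxels known as the Gauss digitisation. For the homology in degree $k$ of the two classified regions, $1\le k\le d-2$, the threshold is $\frac12\sqrt{k(d-k)}+O(\sqrt{d\log d})$. When $d=\lceil 2^{Rk}\rceil$ with $R>0$ fixed, the upper limit of the squared threshold divided by $kd$ is exactly half the optimal asymptotic relative distance of binary codes of rate $R$. The lower bounds come from smooth spheres built from codes. The upper bounds extract a code from any topological error.

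**Keywords:** simplex star, marching cubes, reach, digitisation, binary codes.

## 1. Introduction.

Two questions are studied here:

- How fine must a cubic grid be, compared with the reach of a hypersurface, for the recursive simplex stars defined in its cubes to have the topology of the hypersurface?
- When the grid is coarser, in which degrees can the homology be wrong?

Recursive simplex stars, or resistars, were introduced by Deffuant [1] to approximate classification boundaries in arbitrary dimensionality, in particular in viability algorithms. The lighter variant, the c-resistar, uses only points on the edges of the grid. Theorem 1 of [1] gives a Hausdorff error $O(d\epsilon^2)$ under the main hypothesis $r>\sqrt2\,d\epsilon$. That paper also observes that a c-resistar need not be a manifold. It does not say whether the homotopy type is preserved, nor whether a hypothesis linear in $d$ is needed.

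Digital geometry has long considered the same problem for pixels and voxels. Pavlidis [2] and Serra [3] proved planar sampling theorems. Stelldinger and Köthe [4] showed that, in any dimensionality, connected components and their nesting are preserved when the reach exceeds the covering radius $\sqrt d\,\epsilon/2$. Stelldinger, Latecki and Siqueira [5] obtained topologically correct reconstructions in three dimensions.

Other constructions have guarantees in all dimensions. Unions of Euclidean balls recover the homotopy type when the reach exceeds an absolute constant times the sampling distance [6], and tight conditions are known for them [7]. Attali and Lieutier [8] proved a reconstruction theorem for unions of cubes of a suitably chosen size around a dense sample. There are also guarantees for linear interpolation on fine triangulations [9] and for the persistent homology of digital images [10]. To our knowledge, the sharp dependence on $d$ was not known for the cubes of the grid itself.

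For smooth compact hypersurfaces without boundary that avoid the grid vertices, this paper establishes the following.

- The Hausdorff estimate only needs $r\ge2\sqrt d\,\epsilon$. This part is a routine interpolation bound.
- The c-resistar and the Gauss digitisation have the right homotopy type when $r\ge(d/4+12\sqrt d)\epsilon$. For large $d$, both can fail on a smooth sphere of reach $(d/4-O(\sqrt d))\epsilon$.
- The threshold in degree $k$ is $\frac12\sqrt{k(d-k)}$, up to $O(\sqrt{d\log d})$. For $k$ proportional to $\log d$, its leading constant, taken as an upper limit, is determined by the rate–distance function of binary codes.

Thus the hypothesis of [1] is stronger than its conclusion requires, but has exactly the right order for a topological conclusion.

The proofs use several classical ideas: adding vertices one at a time as in piecewise linear Morse theory [11], the extension theorem of Wells [12, 13], and Plotkin's averaging argument [14].

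Section 2 relates c-resistars to cubical complexes. Section 3 states the theorems and proves the upper bounds. Section 4 constructs the examples, and section 5 discusses the scope of the results.

## 2. Resistars in cubes and cubical complexes.

Throughout, $d\ge3$, and $M$ is the smooth boundary of a non-empty compact domain $M_-\subset\mathbb R^d$. The closure of the complement of $M_-$ is $M_+$. We assume that $M$ contains no vertex of the grid $\epsilon\mathbb Z^d$, and we give each vertex the sign of the side containing it. Up to translation and scaling, this is the setting of [1] with $M$ in the interior of $[0,1]^d$. **All proofs take $\epsilon=1$.** Homology has integer coefficients, and $\simeq$ denotes homotopy equivalence.

The reach $r$ of $M$ is the supremum of the $t$ such that every point at distance less than $t$ from $M$ has a unique nearest point on $M$. Let $f$ be the signed distance to $M$, positive on the side of $M_+$. We use the following standard facts ([15]; [16, §14.6]). The function $f$ is 1-Lipschitz. The normal segments identify $\{|f|<r\}$ with $M\times(-r,r)$, with $f$ as second coordinate. On this set $f$ is smooth, and

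$$\|\nabla f\|=1,\qquad \|\nabla^2f\|\le\frac1{r-|f|}.\tag{1}$$

### 2.1. Definitions.

The faces of the grid include its vertices and its cubes. A face is *mixed* if it has vertices of both signs. Otherwise it is *positive* or *negative*. A *boundary point* is chosen in the relative interior of each mixed edge. In [1] it is found by dichotomy.

**Definition 1** ([1]). For a mixed face $F$, let $p_F$ be the barycentre of its boundary points. The *c-resistar* $M^\star$ is the union of the simplices $[p_{F_1},\dots,p_{F_d}]$, where $F_1\subset\dots\subset F_d$, $\dim F_i=i$, and $F_1$ is mixed.

The point $p_F$ is in the relative interior of $F$. Otherwise all boundary points of $F$ would lie in one facet. The opposite facet and the edges joining the two facets would then not be mixed, so $F$ would not be mixed.

For the other faces, let $p_F$ be the centre of $F$. The simplices spanned by the points $p_F$ along chains of faces form a triangulation $\mathcal T$ of $\mathbb R^d$, isomorphic to the barycentric subdivision of the grid. In particular, the positions of the boundary points have no effect on topology.

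**Definition 2.** The *classified region* $U_+$ (resp. $U_-$) is the union of the open stars in $\mathcal T$ of the points $p_F$ with $F$ positive (resp. negative). The *cubical complex* $A_+$ (resp. $A_-$) is the union of the positive (resp. negative) faces. The *Gauss digitisation* $\Gamma$ is the union of the cubes $v+[-\epsilon/2,\epsilon/2]^d$ over the negative vertices $v$.

The sets $U_\pm$ consist of the points that the algorithm of [1] classifies as $\pm1$.

### 2.2. Main properties.

**Proposition 1.** *The complement of $M^\star$ is the disjoint union of $U_-$ and $U_+$. Moreover,*

$$U_\pm\simeq A_\pm,\qquad M^\star\simeq\mathbb R^d\setminus(A_-\cup A_+),\qquad \Gamma\simeq\mathbb R^d\setminus A_+,\qquad \mathbb R^d\setminus\Gamma\simeq A_+.$$

**Proof.** A face is mixed exactly when it contains a mixed edge. Hence every chain of mixed faces extends to a chain as in Definition 1, and $M^\star$ is the full subcomplex of $\mathcal T$ spanned by the mixed faces. The remaining faces span $A_-\cup A_+$, and no chain contains both a positive and a negative face.

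The complement of a full subcomplex deformation retracts, linearly in each simplex, onto the subcomplex spanned by the remaining vertices. This proves the assertions on $M^\star$ and $U_\pm$.

In the barycentric subdivision, $\Gamma$ is the full subcomplex spanned by the faces having a negative vertex. The remaining faces span $A_+$, which proves the last two assertions. $\square$

**Proposition 2.** *If $r\ge2\sqrt d\,\epsilon$ and all boundary points are within distance $\eta\le\epsilon$ of $M$, then the Hausdorff distance between $M$ and $M^\star$ is at most $\eta+d\epsilon^2/(4r)$.*

**Proof.** Put $e=\eta+d/(4r)$, so that $e<r$. On a cube meeting $M$, (1) gives $\|\nabla^2f\|\le2/r$. If $x=\sum\mu_ix_i$ is a convex combination of points of this cube, Taylor's formula gives

$$\Big|f(x)-\sum\mu_if(x_i)\Big|\le\frac1r\sum\mu_i\|x_i-x\|^2\le\frac d{4r}.$$

The points of $U_+\cup M^\star$ in the cube are convex combinations of its positive vertices and boundary points. Cubes that do not meet $M$ are classified correctly. Hence $f\ge-e$ on $U_+\cup M^\star$, and likewise $f\le e$ on $U_-\cup M^\star$.

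It follows that $|f|\le e$ on $M^\star$. It also follows that each normal segment $\{p\}\times(-r,r)$ meets both $U_-$ and $U_+$. It therefore meets $M^\star$, at distance at most $e$ from $p$. $\square$

## 3. Topology of the approximation when the dimensionality increases.

**Theorem 1.** *If $r\ge(d/4+12\sqrt d)\epsilon$, then*

$$M^\star\simeq M,\qquad U_\pm\simeq M_\pm,\qquad\Gamma\simeq M_-.$$

*Conversely, there is a constant $C$ such that, for every sufficiently large $d$, some smooth star-shaped sphere $M$ has reach at least $(d/4-C\sqrt d)\epsilon$ and satisfies $M^\star\not\simeq M$, $U_+\not\simeq M_+$ and $\Gamma\not\simeq M_-$.*

**Definition 3.** The approximation is *correct in degree $k$* if $H_k(U_-)\cong H_k(M_-)$ and $H_k(U_+)\cong H_k(M_+)$. The threshold $\rho_k(d)$ is the supremum of $r/\epsilon$ over all $M$ whose approximation is not correct in degree $k$, with $\sup\emptyset=0$.

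For $m\ge2$, let $D(k,m)$ be the largest possible minimum Hamming distance of a list of $m$ words of $\{0,1\}^k$. Repetitions are allowed, so $D(k,m)=0$ when $m>2^k$. For $R>0$, the rate–distance function of binary codes is

$$\delta(R)=\limsup_{k\to\infty}\frac{D(k,\lceil2^{Rk}\rceil)}k.$$

Finally, put $S_k=\frac12\sqrt{k(d-k)}$.

**Theorem 2.** *For $1\le k\le d-2$,*

$$\sqrt{\tfrac12(d-k)D(k,d-k)}-5\sqrt d\ \le\ \rho_k(d)\ \le\ S_k+12\sqrt d.$$

*In particular, $\rho_k(d)=\frac12\sqrt{k(d-k)}+O(\sqrt{d\log d})$, uniformly in $k$.*

**Theorem 3.** *Fix $R>0$ and put $d_k=\lceil2^{Rk}\rceil$. Then*

$$\limsup_{k\to\infty}\frac{\rho_k(d_k)^2}{k\,d_k}=\frac{\delta(R)}2.$$

Paragraphs 3.1 and 3.2 study the neighbourhood of one vertex. Paragraph 3.3 passes to the whole grid, and paragraph 3.4 deduces the upper bounds. The lower bounds are proved in section 4.

### 3.1. Lemma on the link of a vertex.

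In this paragraph and the next, the following data are fixed:

- a function $h$ on $[-1,1]^d$ with $L$-Lipschitz gradient, such that $h(0)=0$, $\|\nabla h(0)\|=1$ and $0<\lambda:=L\sqrt d\le1/9$;
- a set $W\subset\{-1,0,1\}^d$ containing $0$, such that $h\ge0$ on $W$ and $h\le0$ on $\{-1,0,1\}^d\setminus W$.

For $z\in\{-1,0,1\}^d$, let $|z|=\|z\|^2$ be the number of non-zero coordinates. Write $z'\preceq z$ if $z'$ is obtained from $z$ by setting some coordinates to zero. The *link* is

$$\Lambda=\{z:\ z'\in W\text{ for all }z'\preceq z\}.$$

We identify $z$ with the simplex whose vertices are the non-zero vectors $z_ie_i$. Then $\Lambda$ is a subcomplex of the boundary of the cross-polytope, with $0$ as its empty simplex.

After reflecting coordinates, we may assume that $n=\nabla h(0)$ has non-negative coordinates. Let $I=\{i:\ n_i>\sqrt{\lambda/d}\}$. Then

$$\sum_{i\in I}n_i^2\ge1-\lambda,\qquad \frac{n_i}L>\lambda^{-1/2}\ge3\quad(i\in I).\tag{2}$$

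In particular $I$ is non-empty. For $i\in I$ we have $h(-e_i)\le-n_i+L/2<0$, so $-e_i\notin W$. Every element of $\Lambda$ is therefore of the form $y+\mathbf 1_T$, where $y\in\Lambda$ vanishes on $I$ and $\mathbf 1_T$ is the indicator vector of a set $T\subset I$. For each such $y$, define the simplicial complex

$$\Lambda_y=\{T\subset I:\ y+\mathbf 1_T\in\Lambda\}.$$

A *minimal non-face* of $\Lambda_y$ is a subset of $I$ that is not in $\Lambda_y$, while all its proper subsets are.

**Definition 4.** A *$j$-obstruction* consists of an element $y\in\Lambda$ vanishing on $I$, with $|y|\le j$, and of at most $d-j$ minimal non-faces of $\Lambda_y$ whose union is $I$.

**Lemma 1.**

1. *If $\tilde H_{j-1}(\Lambda)\ne0$, there is a $j$-obstruction.*
2. *If there is no $j$-obstruction for any $j$, then $\Lambda$ collapses to a vertex.*

**Proof.** (1) Filter the augmented chain complex of $\Lambda$ by $|y|$. The successive quotients are direct sums of the augmented chain complexes of the $\Lambda_y$, shifted by $|y|$. Hence, for some $y$,

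$$t:=j-|y|\ge0\qquad\text{and}\qquad\tilde H_{t-1}(\Lambda_y)\ne0.$$

This $\Lambda_y$ is not the full simplex on $I$, so $p:=|I|-t\ge1$. Since $|I|\le d-|y|$, we also have $p\le d-j$.

We show that at most $p$ minimal non-faces cover $I$. This step is a standard fact about Stanley–Reisner ideals, and we include its proof. The Alexander dual $\Lambda_y^*=\{T\subset I:I\setminus T\notin\Lambda_y\}$ is the union of the simplices complementary to the minimal non-faces. If there were no such cover, any $p$ or fewer of these simplices would have a common vertex. Their nerve would then agree with a full simplex up to dimension $p-1$. The nerve theorem would give $\tilde H^{p-2}(\Lambda_y^*)=0$. But combinatorial Alexander duality [17] gives

$$\tilde H_{t-1}(\Lambda_y)\cong\tilde H^{|I|-t-2}(\Lambda_y^*)=\tilde H^{p-2}(\Lambda_y^*),$$

which is a contradiction.

(2) If every $i\in I$ belonged to a minimal non-face of $\Lambda_y$, choosing one for each $i$ would give a $|y|$-obstruction. So each $y$ has an index $i(y)\in I$ in no minimal non-face, and $\Lambda_y$ is a cone with apex $i(y)$.

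For $T\in\Lambda_y$ with $i(y)\notin T$, pair $y+\mathbf 1_T$ with $y+\mathbf 1_T+e_{i(y)}$. Remove these pairs by decreasing $|y|$, and for fixed $y$ by decreasing $|T|$. Stop before the last pair $(0,e_{i(0)})$. Each removal is an elementary collapse. $\square$

### 3.2. Lemmas on obstructions and codes.

Let $\operatorname{dist}$ denote the Hamming distance.

**Lemma 2.** *Suppose there is a $j$-obstruction. Then, for some $m$ with $1\le m\le d-j$, there are words $c_1,\dots,c_m\in\{0,1\}^j$, vectors $u_1,\dots,u_m$ and orthonormal vectors $\omega_1,\dots,\omega_m$ such that*

$$\|u_a\|^2\le\min(d,2j),\tag{3}$$

$$\|u_a-u_b\|^2\le\operatorname{dist}(c_a,c_b)+4\lambda j,\tag{4}$$

$$u_a\cdot\omega_a>0,\qquad\Big(\sum_a(u_a\cdot\omega_a)^2\Big)^{1/2}\ge\frac1L-\frac32\sqrt d.\tag{5}$$

**Proof.** Let the obstruction be $y,T_1,\dots,T_m$. After discarding redundant sets, the sets $B_a=T_a\setminus\bigcup_{b<a}T_b$ are non-empty and partition $I$.

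Since $T_a$ is a non-face, some $z_a\preceq y+\mathbf 1_{T_a}$ is not in $W$. Minimality of $T_a$ implies that $z_a=y_a+\mathbf 1_{T_a}$ with $y_a\preceq y$. It also implies that $z_a-e_i\in W$ for each $i\in T_a$. Hence

$$0\le h(z_a-e_i)-h(z_a)\le-\partial_ih(z_a)+L/2\qquad(i\in T_a).$$

Put $u_a=(n-\nabla h(z_a))/L$, and $w_i=n_i/L-1/2$ for $i\in I$. The last inequality and (2) give

$$(u_a)_i\ge w_i\ge\lambda^{-1/2}-\tfrac12\qquad(i\in T_a).\tag{6}$$

The Lipschitz condition gives $\|u_a\|\le\|z_a\|$ and $\|u_a-u_b\|\le\|z_a-z_b\|$. In particular,

$$(\lambda^{-1/2}-\tfrac12)^2|T_a|\le\|u_a\|^2\le j+|T_a|.$$

As $\lambda\le1/9$, we have $(\lambda^{-1/2}-\frac12)^2-1\ge1/(2\lambda)$. Therefore $|T_a|\le2\lambda j$, and (3) follows.

Let $c_a$ record which non-zero coordinates of $y$ are kept in $y_a$, padded with zeros to length $j$. Then $\|z_a-z_b\|^2\le\operatorname{dist}(c_a,c_b)+|T_a|+|T_b|$, which proves (4).

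Finally, let $w^a=\sum_{i\in B_a}w_ie_i$ and $\omega_a=w^a/\|w^a\|$. These vectors are orthonormal, and $u_a\cdot\omega_a\ge\|w^a\|$ by (6). By (2),

$$\Big(\sum_a\|w^a\|^2\Big)^{1/2}\ge\frac{\sqrt{1-\lambda}}L-\frac{\sqrt d}2\ge\frac{1-\lambda}L-\frac{\sqrt d}2=\frac1L-\frac32\sqrt d.\qquad\square$$

**Lemma 3.** *If there is a $j$-obstruction, then $1/L\le S_j+\frac{13}2\sqrt d$.*

**Proof.** We average as in Plotkin's bound. Each coordinate separates at most $m^2/4$ pairs of words. If $\bar u$ is the mean of the $u_a$, (4) gives

$$\sum_a\|u_a-\bar u\|^2=\frac1m\sum_{a<b}\|u_a-u_b\|^2\le\frac{jm}4(1+8\lambda)\le S_j^2(1+4\lambda)^2.$$

By Bessel's inequality and (3), $\sum_a(\bar u\cdot\omega_a)^2\le d$. Writing $u_a=(u_a-\bar u)+\bar u$ in (5), we get

$$\frac1L\le S_j+4\lambda S_j+\frac52\sqrt d.$$

If $1/L\le S_j$, there is nothing to prove. Otherwise $\lambda S_j\le\sqrt d$, and the result follows. $\square$

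**Lemma 4.** *Let $j\ge1$ and $0<\gamma\le1$ be such that $N=\lceil\gamma^3(d-j)/5\rceil\ge2$. Put*

$$\beta=\sqrt{\tfrac12D(j,N)+2\lambda j}+\gamma\sqrt j.$$

*If there is a $j$-obstruction, then*

$$\Big(\frac1L-\frac32\sqrt d\Big)^2\le(d-j)(\beta^2+2\gamma j).$$

**Proof.** Let $E=\{a:\ u_a\cdot\omega_a>\beta\}$. By (3) and (5), it suffices to show that $|E|<\gamma(d-j)$. Suppose the contrary.

Join distinct $a,b\in E$ if $|u_a\cdot\omega_b|$ or $|u_b\cdot\omega_a|$ exceeds $\gamma\sqrt j$. By (3) and Bessel's inequality, each $u_a$ accounts for at most $2/\gamma^2$ edges. The average degree is thus at most $4/\gamma^2$. Turán's theorem provides an independent set of size at least $|E|/(1+4/\gamma^2)\ge\gamma^2|E|/5$, hence of size at least $N$.

For distinct $a,b$ in this set, both $(u_a-u_b)\cdot\omega_a$ and $(u_b-u_a)\cdot\omega_b$ exceed $\beta-\gamma\sqrt j$. Hence

$$\|u_a-u_b\|^2>2(\beta-\gamma\sqrt j)^2=D(j,N)+4\lambda j.$$

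By (4), we obtain $N$ words of length $j$ with pairwise distances greater than $D(j,N)$. This is impossible. $\square$

### 3.3. From one vertex to the whole grid.

**Proposition 3.** *Assume $r\ge12\sqrt d$, and put $L=1/(r-3\sqrt d)$.*

1. *If no data $(h,W)$ with this constant $L$ have a $k$-obstruction or a $(k+1)$-obstruction, then the approximation is correct in degree $k$.*
2. *If no such data have any obstruction, then $U_\pm\simeq M_\pm$, $M^\star\simeq M$ and $\Gamma\simeq M_-$.*

**Proof.** Put $s=\sqrt d$ and fix a sign $\sigma$. For a set $V$ of vertices, let $A(V)$ be the union of the faces with all their vertices in $V$. Put $A_\sigma(t)=A(\{v:\sigma f(v)>t\})$, so that $A_\sigma(0)=A_\sigma$. Since cubes have diameter $s$,

$$\{\sigma f>t+s\}\subset A_\sigma(t)\subset\{\sigma f>t-s\}.\tag{7}$$

*Adding vertices.* We pass from $A_\sigma(2s)$ to $A_\sigma(0)$ by adding finitely many vertices, in non-increasing order of $\sigma f$. Consider a step from $V$ to $V'=V\cup\{v\}$, and put

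$$h(z)=\sigma f(v+z)-\sigma f(v),\qquad W=\{z\in\{-1,0,1\}^d:\ v+z\in V'\}.$$

On $v+[-1,1]^d$ we have $|f|\le3s$. By (1) and the chosen order, $(h,W)$ satisfies the assumptions of paragraph 3.1.

The faces of $A(V')$ containing $v$ correspond to the elements of $\Lambda$. Thus $A(V')$ is obtained from $A(V)$ by attaching a cone over a copy of $\Lambda$, and

$$H_j(A(V'),A(V))\cong\tilde H_{j-1}(\Lambda).$$

By Lemma 1, each step induces an isomorphism on $H_k$ in case (1), and is a homotopy equivalence in case (2).

*The classified regions.* By (7),

$$A_\sigma(2s)\subset\{\sigma f>s\}\subset A_\sigma(0)\subset\{\sigma f>-s\}.$$

The second and fourth sets have the homotopy type of $M_\sigma$, and the inclusion between them is a homotopy equivalence. We have just studied the inclusion of the first set in the third.

In case (1), the middle inclusion is therefore both injective and surjective on $H_k$. In case (2), it has a left and a right homotopy inverse, so it is a homotopy equivalence. Proposition 1 transfers these conclusions to $U_\sigma$.

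*The resistar, in case (2).* Put $O(t)=\mathbb R^d\setminus(A_-(t)\cup A_+(t))$. We pass from $O(0)$ to $O(2s)$ by undoing the steps above, for each sign in turn. Removing $v$ replaces the current open set $O$ by $O\cup Q$, where $Q=v+(-1,1)^d$. Radial projection from $v$ shows that $O\cap Q$ has the homotopy type of the complement of $\Lambda$ in the boundary of the cross-polytope.

The complement of a collapsible subcomplex of a piecewise linear sphere is contractible. Indeed, a regular neighbourhood of the subcomplex is a ball, and so is the closure of the complement of that neighbourhood [18, Corollaries 3.27 and 3.13]. Thus the open sets $Q$ and $O\cap Q$ are both contractible, and $O\subset O\cup Q$ is a homotopy equivalence. So is $O(0)\subset O(2s)$.

By (7),

$$O(0)\subset\{|f|\le s\}\subset O(2s)\subset\{|f|\le3s\}.$$

As before, the middle inclusion is a homotopy equivalence. With Proposition 1, we obtain $M^\star\simeq O(0)\simeq O(2s)\simeq M$.

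*The digitisation, in case (2).* The same argument, using only the positive complexes, applies to

$$\mathbb R^d\setminus A_+(0)\subset\{f\le s\}\subset\mathbb R^d\setminus A_+(2s)\subset\{f\le3s\}.$$

It gives $\Gamma\simeq M_-$. $\square$

### 3.4. Bounding the thresholds from above.

**Theorems 1 and 2.** If $r\ge d/4+12\sqrt d$, then $1/L\ge S_j+9\sqrt d$ for every $j$. Lemma 3 excludes all obstructions, and Proposition 3(2) proves the first part of Theorem 1.

If $r\ge S_k+12\sqrt d$, then $1/L\ge S_k+9\sqrt d$. Since $S_{k+1}\le S_k+\frac12\sqrt d$, Lemma 3 excludes obstructions for $j=k$ and $j=k+1$. Proposition 3(1) proves the upper bound of Theorem 2.

**Theorem 3.** Let $0<R'<R$ and $k'=\lfloor R'k/R\rfloor$. Deleting $k-k'$ coordinates of a code shows that, for large $k$,

$$D(k,\lceil2^{R'k}\rceil)\le D(k',\lceil2^{Rk'}\rceil)+k-k'.$$

Consequently,

$$\delta(R')\le\delta(R)+1-R'/R.\tag{8}$$

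Let $c>0$. Suppose that, for infinitely many $k$, some $M$ in dimension $d=d_k$ has $r^2\ge ckd$ and an approximation that is not correct in degree $k$. Along this sequence $r/\sqrt d\to\infty$, so $\lambda\to0$. For large $k$, Proposition 3 gives a $j$-obstruction with $j\in\{k,k+1\}$.

Fix $\gamma\in(0,1]$. The integer $N$ of Lemma 4 eventually exceeds $\lceil2^{R'j}\rceil$, so $\limsup D(j,N)/j\le\delta(R')$. Dividing the inequality of that lemma by $kd$ and passing to the limit gives

$$c\le\Big(\sqrt{\delta(R')/2}+\gamma\Big)^2+2\gamma.$$

Let $\gamma\to0$ and $R'\to R$. By (8), $c\le\delta(R)/2$. This is the upper bound of Theorem 3. $\square$

## 4. Examples built from binary codes.

The examples place a positive $k$-face almost inside $M$. At the vertex given by the $i$-th codeword, the normal is tilted enough to reverse the sign of its $i$-th transverse coordinate. The face then belongs to no larger positive face. The distance of the code leaves room to perform all these tilts with little curvature.

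### 4.1. Construction.

We use the extension theorem of Wells [12], in the form of [13, Theorem 3.4].

> Let $E\subset\mathbb R^d$, $\varphi:E\to\mathbb R$ and $G:E\to\mathbb R^d$ satisfy, for all $z,z'\in E$,
> $$\varphi(z')\le\varphi(z)+\tfrac12(G(z)+G(z'))\cdot(z'-z)+\tfrac14\|z-z'\|^2-\tfrac14\|G(z)-G(z')\|^2.$$
> Then there is a function $q$ on $\mathbb R^d$ with 1-Lipschitz gradient such that $q=\varphi$ and $\nabla q=G$ on $E$.

**Proposition 4.** *Let $1\le k\le d-2$, $m=d-k$ and $\kappa=\sqrt{D(k,m)/2}$. Assume $\kappa\sqrt m>5\sqrt d$. There is a smooth star-shaped sphere $M$ of reach at least $\kappa\sqrt m-5\sqrt d$, avoiding $\mathbb Z^d$, such that*

$$H_k(U_+)\ne0,\qquad H^{d-1-k}(M^\star)\ne0,\qquad H^{d-1-k}(\Gamma)\ne0.$$

**Proof.** Write $z=(x,y)\in\mathbb R^m\times\mathbb R^k$. Choose $c_1,\dots,c_m\in\{0,1\}^k$ with $\|c_i-c_j\|^2\ge2\kappa^2$ for $i\ne j$. Note that $5<\kappa\le\sqrt{k/2}$.

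*Tilting the normal.* Let $E$ consist of the points $(0,c_i)$ and the region $\|z\|\ge3\sqrt k$. Put $\varphi=0$ on $E$. Put $G(0,c_i)=(-\kappa e_i,0)$, and $G=0$ on the outer region. The condition of Wells becomes

$$\|G(z)-G(z')\|^2+2\,|(G(z)+G(z'))\cdot(z-z')|\le\|z-z'\|^2.$$

There are three cases to check.

- For two distinct code points, the left side is $2\kappa^2$.
- For a code point and an outer point at distance $t$, the left side is at most $\kappa^2+2\kappa t$. This is at most $t^2$, because $t\ge2\sqrt k\ge(1+\sqrt2)\kappa$.
- For two outer points, the left side vanishes.

Take an extension $q$ and replace it by $(q(x,y)-q(-x,y))/2$. This preserves the prescribed data and the Lipschitz bound, and makes $q$ odd in $x$. Taylor's formula gives $q(e_i,c_i)\le-\kappa+\frac12$, and $q(-e_i,c_j)\le\frac12$ for $j\ne i$.

Convolve $q$ with a radial mollifier of small support. The resulting smooth function, still called $q$, satisfies

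$$q(z)=0\quad\text{if }x=0\text{ or }\|z\|\ge4\sqrt k,\tag{9}$$

$$q(e_i,c_i)<-(\kappa-1),\qquad q(-e_i,c_j)<\kappa-1\quad(j\ne i).\tag{10}$$

It also satisfies $\|\nabla^2q\|\le1$, and hence $\|\nabla q\|\le4\sqrt k$ by (9).

*Closing the surface.* Let $\ell=(\kappa-1)(e_1+\dots+e_m,\,0)$. For small $\theta>0$, define

$$\psi(z)=\ell\cdot z+q(z)+\tfrac\theta2(1+\|z\|^2),\qquad M=\{\psi=0\},\qquad M_-=\{\psi\le0\}.$$

We exclude the countably many $\theta$ for which $M$ meets $\mathbb Z^d$. On $M$,

$$\|\ell+\theta z\|^2=\|\ell\|^2-2\theta q(z)-\theta^2,$$

which tends uniformly to $\|\ell\|^2$ as $\theta\to0$. Moreover $\nabla\psi=\ell+\theta z+\nabla q$. At a point of $M$, the derivative of $\psi$ in the unit direction pointing away from $z_0=-\ell/\theta$ is therefore at least

$$(\kappa-1)\sqrt m-4\sqrt k-o(1)\ \ge\ \kappa\sqrt m-\sqrt{17d}-o(1)\ >\ 0.\tag{11}$$

For small $\theta$ we have $\psi(z_0)<0$, and $\psi$ tends to $+\infty$ at infinity. So every ray from $z_0$ crosses $M$ exactly once, transversally. Thus $M$ is a smooth star-shaped sphere.

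*The reach.* For $z,z'\in M$, Taylor's formula gives

$$|\nabla\psi(z)\cdot(z'-z)|\le\tfrac{1+\theta}2\|z'-z\|^2.$$

Federer's criterion [15, Theorem 4.18] says that the reach is at least $t$ if, for all $z,z'\in M$, the distance from $z'$ to the tangent hyperplane at $z$ is at most $\|z'-z\|^2/(2t)$. Hence $r\ge\min_M\|\nabla\psi\|/(1+\theta)$. By (11), this exceeds $\kappa\sqrt m-5\sqrt d$ for small $\theta$.

*A spurious cycle.* Let $F=\{0\}\times[0,1]^k$. The $(k+1)$-faces of the grid containing $F$ are the faces $[0,\pm e_i]\times[0,1]^k$. By (10), for small $\theta$ the vertices $(e_i,c_i)$ and $(-e_i,c_j)$, $j\ne i$, are negative. Since $m\ge2$, none of these faces belongs to $A_+$.

Let $K=\lceil4\sqrt k\rceil$ and consider the $(k+1)$-dimensional box

$$P=[0,Ke_1]\times[-K,K]^k.$$

On its relative boundary, $q=0$ by (9) and $\ell\cdot z\ge0$, so $\psi>0$. This boundary is thus a cubical $k$-cycle of $A_+$, in which $F$ has coefficient $\pm1$. In the boundary of any $(k+1)$-chain of $A_+$, the coefficient of $F$ is zero. Therefore $H_k(A_+)\ne0$.

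By Proposition 1, $H_k$ is non-zero for $U_+$, for $\mathbb R^d\setminus M^\star$ and for $\mathbb R^d\setminus\Gamma$. Since $1\le k\le d-2$, Alexander duality gives the two cohomological assertions. $\square$

The groups $H_k(M_+)$, $H^{d-1-k}(M)$ and $H^{d-1-k}(M_-)$ all vanish, because $M_-$ is a ball and $M_+\simeq M$ is a $(d-1)$-sphere up to homotopy. So all three approximations are wrong.

### 4.2. Bounding the thresholds from below.

**Theorem 2.** The lower bound is trivial when it is not positive, and follows from Proposition 4 otherwise.

For the uniform estimate, we use the Gilbert–Varshamov argument [14], with $m=d-k$. By Hoeffding's inequality, at most a fraction $1/m$ of all words lie at distance less than $k/2-\sqrt{(k\ln m)/2}$ from a given word. Choosing words greedily gives

$$D(k,m)\ge\frac k2\Big(1-\sqrt{2\ln m/k}\Big).$$

Since $\sqrt{\max(0,1-t)}\ge1-t$ for $t\ge0$, we obtain

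$$\rho_k(d)\ge S_k-\sqrt{\tfrac12m\ln m}-5\sqrt d.$$

**Theorem 3.** For large $k$ we have $k\le d_k-2$, and $D(k,d_k-k)\ge D(k,d_k)$. Theorem 2 gives

$$\frac{\rho_k(d_k)}{\sqrt{kd_k}}\ge\sqrt{\Big(1-\frac k{d_k}\Big)\frac{D(k,d_k)}{2k}}-\frac5{\sqrt k}.$$

The upper limit of the right side is $\sqrt{\delta(R)/2}$.

**Theorem 1.** We use Paley's construction [14]. By Ingham's theorem [19], the gap following a prime $p$ is $O(p^{3/4})$. For large $d$ there is thus an odd prime $k$ with $d/2\le k\le d/2+O(d^{3/4})$. Put $m=d-k$, so that $2\le m\le k$.

Let $\chi$ be the quadratic character modulo $k$. For $1\le i\le m$, let the word $c_i$ have a 1 in position $t$ exactly when $\chi(t-i)=1$. For $i\ne j$,

$$\sum_{t\bmod k}\chi(t-i)\chi(t-j)=-1.$$

This sum has $k-2$ non-zero terms, so $(k-1)/2$ of them equal $-1$. Hence $D(k,m)\ge(k-1)/2$.

Write $m=(d-1)/2-\tau$, so that $k-1=(d-1)/2+\tau$ and $\tau=O(d^{3/4})$. Proposition 4 provides a sphere of reach at least

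$$\tfrac12\sqrt{\tfrac14(d-1)^2-\tau^2}-5\sqrt d=\frac d4-O(\sqrt d).$$

This completes the proofs of the three theorems. $\square$

## 5. Discussion - conclusion

For hypersurfaces without boundary, the two kinds of guarantee have different costs. Second order Hausdorff accuracy holds once $r/\epsilon$ is of order $\sqrt d$. A guarantee on the homotopy type requires order $d$. The hypothesis $r>\sqrt2\,d\epsilon$ of [1] implies that of Theorem 1 for $d\ge107$. Its leading constant can be lowered to $1/4$ and no further if the homotopy type is to be guaranteed. More accurate boundary points cannot remove the errors of section 4, since these depend only on the signs of the vertices.

The thresholds change behaviour at degree $\log_2d$. We have $\delta(R)=0$ for $R\ge1$, while the Gilbert–Varshamov bound gives $\delta(R)>0$ for $R<1$. In the latter range, Theorem 3 shows that evaluating the upper limit is the same problem as finding the rate–distance function of binary codes. We do not solve that problem; see [20] for recent bounds.

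The results are sharp only asymptotically. The constants 5 and 12 have not been optimised, and the theorems do not locate the thresholds in the dimensionalities up to 9 tested in [1]. Hypersurfaces meeting the boundary of the computational domain are not covered.
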